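\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}[lemma]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dis}{\operatorname{dis}}
\newcommand{\op}{{\rm op}}
\newcommand{\nuc}{{\rm nuc}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}

\title{Exactly Realizing Random Ordinal Data in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rankings are commonly explained by placing users and items in a space of low dimension. Finding a placement that reproduces given rankings is hard in the worst case: for Euclidean preferences in two or more dimensions, deciding whether one exists is complete for the existential theory of the reals. We show that random instances can be solved exactly in polynomial time. The positions are drawn from unknown densities, and each of $n$ users ranks about $k$ random items out of $n$. Our algorithm succeeds with high probability for $k\ge n^{\varepsilon}$ in a low-rank model, and for $k\ge n^{1/(4d-2)+\varepsilon}$ in the $d$-dimensional Euclidean model. A variant predicts all but a fraction $k^{-2+\varepsilon}$ of the pairwise preferences, and the exponent $2$ is optimal. The same method realizes the order type of a random planar point set in polynomial time.
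\end{abstract}

\section{Introduction}

Recommender systems, spatial models of voting and psychometric scaling all explain ordinal data by hidden positions. The basic computational task for such a model is \emph{realization}: given data that some positions explain perfectly, find positions that do. We study it in two scenarios.
\begin{itemize}
\item \emph{Collaborative ranking without noise.} Each user ranks a subset of the items, either by distance from an ideal point or by one row of a low-rank matrix. The goals are $(a)$ to find positions that reproduce every list, and $(b)$ to predict the comparisons that were not observed.
\item \emph{Comparisons within one point set.} For every triple of points we are told its orientation, or which of the last two points is closer to the first. The goal is to find a point set that gives the same answers.
\end{itemize}

In each case the constraints are nonconvex quadratic inequalities. Recognizing Euclidean preferences is complete for the existential theory of the reals ($\exists\R$) in every fixed dimension $d\ge2$, and some profiles need exponentially many bits to realize \cite{Pet}. Realizability of orientations is also $\exists\R$-complete \cite{Mnev,Shor}, and fitting rankings by a matrix of rank two is NP-hard \cite{Lien}. These results use specially built instances. They leave open whether the instances generated by the models themselves can be solved efficiently.

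{\bf Contribution.}
We give an algorithm that, with high probability, realizes random instances exactly in polynomial time. To our knowledge, no such algorithm was known for any of these problems, even with complete data and uniform positions in a square. We also determine the optimal exponent for predicting unobserved preferences.

The starting point is the analysis of $k$-wise rankings by Oh, Thekumparampil and Xu \cite{OTX}. They regard a ranking as a function of independent hidden variables and arrange the resulting sum over triples into independent pieces. Symmetrization and a spectral norm bound then control all perturbations at once. This gives restricted strong convexity, and hence a guarantee for a convex relaxation.

Noiseless data have no curved likelihood, so we apply this idea to the \emph{near ties}, the comparisons decided by a very small gap. One change is essential. The rounds of \cite{OTX} use each listed item at most once, so a single round has fewer than one near tie per user once the gap is well below $1/k$. We instead divide the users and items into three groups and symmetrize over one group at a time. This reaches gaps of order $k^{-2+\varepsilon}$. At that accuracy, the error of linearizing the constraints is so small that a linear program solves the nonconvex problem exactly.

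{\bf Related work.}
Fitting ideal points to rankings, known as unfolding, goes back to Coombs \cite{Coombs}. In one dimension it can be done in polynomial time \cite{DF}. In higher dimensions, Arias-Castro, Berenfeld and Kane \cite{ABK} prove uniqueness in the large-sample limit and point out that their theory does not say how to compute a solution. For ordinal embedding, Ellenberg and Jain \cite{EJ} note that the methods used to satisfy all constraints lack theoretical justification. They also suggest that $n^{-2}$ is the accuracy of complete data. A similar quadratic decay was observed in \cite{NGV} for one vector and a known frame.

Random and perturbed order types are known to have realizations with few bits \cite{FH,HMS}. This provides short certificates, but no way to find them. The approximation schemes of \cite{DHKMV} for dense instances may violate a small fraction of the constraints. Low-rank estimators for ordinal data \cite{OTX,GKG,GBW} come with statistical error bounds, but are not guaranteed to reproduce the data at the prescribed rank.

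Several of our ingredients are standard: singular value thresholding \cite{KLT}, comparing rows through inner products with other rows \cite{ZLZ}, exhaustive search over a bounded number of positions (as for the landmarks in \cite{AC}), and Newton's method for inequalities \cite{Rob}.

Section \ref{sec:model} describes the models and the algorithm. Sections \ref{sec:rank} and \ref{sec:points} state the guarantees for the two scenarios. All proofs are in the appendix.

{\bf Notations.}
We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_\op$, $\|\cdot\|_F$, $\|\cdot\|_\nuc$ for the spectral, Frobenius and nuclear norms. Users, items and points are called \emph{objects}. If $h$ assigns a vector $h_\alpha$ to each object, $\|h\|_\infty$ is its largest absolute coordinate and $\|h\|_2^2$ is the \emph{average} of $|h_\alpha|^2$. The positive constants $C$ and $c_0$ may change from line to line. They depend on the model and on $\varepsilon$, but not on $n$ or $k$. ``With high probability'' (w.h.p.) means with probability tending to one as $n\to\infty$.

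\section{Model and Algorithm}\label{sec:model}

\subsection{Latent position models for rankings}

Users $u_1,\dots,u_n$ are drawn from a density on a convex body $U\subset\R^d$, and items $v_1,\dots,v_n$ from a density on a convex body $V$, all independently. Both densities are bounded above and below by positive constants. The utility $\theta(u,v)$ takes one of two forms.
\begin{itemize}
\item \emph{Euclidean model.} Here $d\ge2$, $U=V$ and $\theta(u,v)=-\frac12|u-v|^2$.
\item \emph{Low-rank model.} Here $d\ge1$, $V\subset\R^{d+1}$ and $\theta(u,v)=\ip{\bar u}{v}$, where $\bar u=(u,1)$. The utility matrix has rank at most $d+1$.
\end{itemize}
We require that no position is extreme for every user:
\begin{equation}\label{eq:N}
\text{for each $v\in V$ there is $u\in U$ with }\ \min_V\theta(u,\cdot)<\theta(u,v)<\max_V\theta(u,\cdot).
\end{equation}
In the Euclidean model this is automatic: take $u\ne v$ close to $v$. In the low-rank model it holds, for example, when $V$ has smooth boundary, or when $U=[-1,1]^d$ and $V=[-1,1]^{d+1}$.

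Each item belongs to the list $S_i$ of user $i$ independently with probability $q=k/n$. We observe the ranking of $S_i$ by $\theta(u_i,\cdot)$. The case $k=n$ is that of complete rankings.

Let $g(u,v,v')=\theta(u,v)-\theta(u,v')$. This is a quadratic polynomial. It is affine in $u$, with gradient $p(v)-p(v')$, where $p(v)$ denotes the first $d$ coordinates of $v$. For a configuration $y$ of all objects and a triple $t=(i,j,l)$, let $g_t(y)$ be the value of $g$ at user $i$ and items $j,l$. The true configuration is denoted by $x$. The data are the signs $s_t$ of $g_t(x)$ for the \emph{observed} triples, those with distinct $j,l\in S_i$. A \emph{realization} is a configuration $y$ with $s_tg_t(y)>0$ for every observed $t$.

\subsection{Nuclear norm initialization and linear programming}\label{sec:alg}

The algorithm is given the rankings, $k$, $d$ and the form of $\theta$. It does not know $U$, $V$ or the densities.

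\emph{Step 1: dissimilarities.} Divide the users into two fixed halves, and the items likewise. For $j\in S_i$, consider the items of $S_i$ in the same half as $j$, and let $r_{ij}$ be the fraction of them that user $i$ ranks below $j$. Put $Y_{ij}=r_{ij}/q$ for $j\in S_i$, and $Y_{ij}=0$ otherwise. For each half $H$ of the users, let $Y'$ consist of the rows of $Y$ outside $H$, and solve
\begin{equation}\label{eq:nuc}
\min_Z\ \tfrac12\|Y'-Z\|_F^2+\lambda\|Z\|_\nuc,\qquad \lambda=n/\log n .
\end{equation}
Frobenius accuracy $1$ is enough. Clip the entries of the solution to $[0,1]$. For $i,i'\in H$ define
\[
\dis(i,i')=\max_{z}\ \tfrac1n\,|\ip{Y_i-Y_{i'}}{z}|,
\]
where $z$ ranges over the rows of the clipped solution. Define $\dis$ on each half of the items in the same way from $Y^T$.

\emph{Step 2: guesses.} For $m=1,2,\dots$, cluster each half greedily. Repeatedly choose an unassigned object as a centre, and give it all unassigned objects within dissimilarity $1/m$. Consider every configuration $y$ that places each cluster at one point with coordinates in $2^{-m}\mathbb Z\cap[-m,m]$. Run Step 3 from each such $y$ and each $\delta\in\{2^{-1},\dots,2^{-m}\}$.

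\emph{Step 3: refinement.} While $\delta\ge n^{-2}$, solve the linear program
\begin{equation}\label{eq:LP}
\max_{h,\omega}\ \omega\quad\text{subject to}\quad \|h\|_\infty\le\delta,\qquad
s_t\big(g_t(y)+\ip{\nabla g_t(y)}{h}\big)\ge\omega\ \text{ for all observed }t .
\end{equation}
If $y+h$ is a realization, output it and halt. Otherwise replace $y$ by $y+h$ rounded to multiples of $\delta/16$, and halve $\delta$.

\section{Collaborative ranking from noiseless lists}\label{sec:rank}

\subsection{Performance guarantee}

\begin{thm}\label{thm:main}
Fix $\varepsilon\in(0,1]$. Assume $n^\varepsilon\le k\le n$ in the low-rank model, or $n^{1/(4d-2)+\varepsilon}\le k\le n$ in the Euclidean model. With high probability the algorithm outputs a realization with rational coordinates, after solving at most $C\log n$ linear programs. Its running time is then at most $Cn^{O(1)}$, with an absolute exponent.
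\end{thm}

Appendix \ref{app:main} contains the proof. It compares two quantities. From a good guess, Step 3 stays close to the truth, up to symmetry, until $\delta$ is nearly $k^{-2}$. The linearization error is then nearly $k^{-4}$. On the other hand, we construct a realization near the truth in which every comparison has a larger margin than this.

\begin{coro}[{\bf Complete Euclidean profiles}]
Fix $d\ge2$. Draw $n$ voters and $n$ candidates from two densities that are bounded above and below on a convex body in $\R^d$. With high probability, a $d$-dimensional Euclidean representation of their preference profile can be computed from the profile in polynomial time.
\end{coro}

The iterates also predict unobserved preferences. Define the \emph{prediction error} of a method as the fraction of all $n\binom n2$ pairwise preferences that it gets wrong.

\begin{thm}\label{thm:pred}
In either model, assume $n^\varepsilon\le k\le n$ for a fixed $\varepsilon\in(0,1]$. There is a randomized polynomial-time algorithm whose prediction error is at most $k^{-2+\varepsilon}$ with high probability.
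\end{thm}

The algorithm, described in Appendix \ref{app:pred}, chooses among the iterates using held-out comparisons.

\subsection{Information-theoretic lower bound}

The exponent $2$ cannot be improved, whatever the running time.

\begin{thm}\label{thm:lb}
In either model, for $1\le k\le n/2$, every method has expected prediction error at least $c_0k^{-2}$.
\end{thm}

We prove this in Appendix \ref{app:lb}, for methods that are even told the positions of all items. Having to learn those positions therefore costs nothing in the exponent.

\section{Order types and ordinal embedding}\label{sec:points}

Now let $x_1,\dots,x_n$ be drawn independently from a density that is bounded above and below on a convex body $\Omega\subset\R^d$. We observe the sign of $g(x_i,x_j,x_l)$ for all distinct $i,j,l$, where
\begin{align}
g(x,x',x'')&=\det(x'-x,\;x''-x),& d&=2,\quad\text{or}\label{eq:ot}\\
g(x,x',x'')&=\tfrac12|x-x''|^2-\tfrac12|x-x'|^2,& d&\ge2.\label{eq:oe}
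\end{align}
The signs of \eqref{eq:ot} form the \emph{order type} of the points. The signs of \eqref{eq:oe} are the input to \emph{ordinal embedding}.

Step 1 simplifies here. Let $\dis(i,i')$ be the fraction of pairs $j,l\notin\{i,i'\}$ for which $(i,j,l)$ and $(i',j,l)$ have different signs, and cluster all points together. The rest of the algorithm is unchanged.

\subsection{Performance guarantee}

\begin{thm}\label{thm:points}
For both \eqref{eq:ot} and \eqref{eq:oe}, with high probability the algorithm outputs, in polynomial time, rational points in $\R^d$ that reproduce every observed sign.
\end{thm}

Appendix \ref{app:points} gives the proof. In particular, the order type of $n$ uniform points in a square can be realized in polynomial time with high probability.

\section{Discussion}

The results have three limitations. $(a)$ The number of guesses is bounded independently of $n$, but it is very large, and our compactness arguments give no explicit bound. A practical initialization would be valuable. $(b)$ We do not reach polylogarithmic $k$. The stronger condition on $k$ in the Euclidean model is used only to exclude a user with two listed items at distance about $k^{-2}$, where linearization fails. $(c)$ The positions are random. Arbitrary positions with a small random perturbation, as in \cite{HMS}, are not covered.

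\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Put
\[
\zeta=\varepsilon/4,\qquad \eta=k^{-2+\zeta},\qquad D=k^2\eta=k^\zeta .
\]
Thus $\eta\le1/k$ and $D\ge n^{\varepsilon\zeta}$.

Let $I_1$ be the users, and let $I_2,I_3$ be the two halves of the items. Group $I_a$ has size $n_a\in[n/4,n]$, and its positions have density $\rho_a$ on a convex body $\Omega_a$. Let $\chi_{ij}$ be the indicator of $j\in S_i$.

A \emph{tie} is a triple of positions at which $g=0$. A triple of positions is \emph{regular} if the partial gradients $\nabla_1g,\nabla_2g,\nabla_3g$ are all nonzero. A \emph{near tie} is an observed $t\in I_1\times I_2\times I_3$ with $|g_t(x)|<\eta$. For a perturbation $h$ of the objects, put $L_t(h)=\ip{\nabla g_t(x)}{h}$. We call $h$ \emph{$\sigma$-feasible} if
\[
s_tL_t(h)\ge-\sigma\qquad\text{for every near tie }t .
\]
A \emph{field} is a triple $f=(f_1,f_2,f_3)$ of continuous vector fields on $\Omega_1,\Omega_2,\Omega_3$. It defines the function $L(f)=\sum_a\ip{\nabla_ag}{f_a}$ on triples of positions. Evaluating $f$ at the objects gives a perturbation, also denoted by $f$.

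Each model has a Lie group of \emph{symmetries}. In the Euclidean model these are the similarities. In the low-rank model they are the invertible affine maps $v\mapsto Av+b$, with $\bar u$ sent to $A^{-T}\bar u$ divided by its last coordinate. Fix a small neighbourhood $\mathcal N$ of the identity. The symmetries in $\mathcal N$ and their inverses act smoothly near the bodies, and multiply $g$ by a smooth function with values in $[1/2,2]$.

The infinitesimal symmetries are called \emph{trivial fields}. They form a finite-dimensional space of polynomial fields, on which we fix a norm $|\cdot|$. Differentiating the multiplier gives
\begin{equation}\label{eq:triv}
|L(\xi)|\le C|\xi|\,|g|\qquad\text{for every trivial field }\xi .
\end{equation}

The proof rests on four lemmas. The first records the geometry that we need.

\begin{lemma}\label{lem:geom}
Both models have the following properties.
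\begin{itemize}
\item[\rm(S)] Fix $a$ and any point of $\Omega_a$. Consider the regular ties that have this point in place $a$ and interior points in the other two places. Their gradients $\nabla_ag$ span the ambient space of $\Omega_a$.
\item[\rm(R)] If $L(f)=0$ at every regular tie of interior points, then the field $f$ is trivial.
\end{itemize}
\end{lemma}

The second plays the part of restricted strong convexity in \cite{OTX}.

\begin{lemma}[{\bf Rigidity of near ties}]\label{lem:rigid}
Assume {\rm(S)}, {\rm(R)} and $k\ge n^\varepsilon$. W.h.p., for every $\sigma\ge\eta$ and every $\sigma$-feasible $h$ with $\|h\|_\infty\le1$, there is a trivial field $\xi$ such that
\[
\|h-\xi\|_\infty\le C\sigma,\qquad |\xi|\le C\|h\|_\infty .
\]
\end{lemma}

\begin{lemma}[{\bf Margin}]\label{lem:margin}
Under the hypotheses of Theorem \ref{thm:main}, w.h.p.\ there is a configuration $x'$ with $\|x'-x\|_\infty\le\eta$ and $s_tg_t(x')\ge c_0D\eta^2$ for every observed $t$.
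\end{lemma}

\begin{lemma}[{\bf Clusters}]\label{lem:cluster}
Assume $k\ge n^\varepsilon$. For each fixed $m$, w.h.p.\ Step 2 forms at most $C(m)$ clusters. For each $r>0$ and each sufficiently large fixed $m$, w.h.p.\ every object is within distance $r$ of the centre of its cluster.
\end{lemma}

We now prove the theorem on the events of these lemmas. Since $g$ is quadratic, there is a constant $C_0$ such that, for all $y$ and $h$,
\begin{equation}\label{eq:taylor}
|g_t(y+h)-g_t(y)-\ip{\nabla g_t(y)}{h}|\le C_0\|h\|_\infty^2 .
\end{equation}

{\bf One iteration.} Suppose that $\delta$ is below a small constant and that
\begin{equation}\label{eq:inv}
\|y-\Phi x\|_\infty\le\delta/2\qquad\text{for some }\Phi\in\mathcal N .
\end{equation}
The choice $h=\Phi x-y$ shows that \eqref{eq:LP} has value at least $-C_0\delta^2$. Hence, for an optimal $h$, the point $y^+=y+h$ satisfies $s_tg_t(y^+)\ge-2C_0\delta^2$ for all observed $t$.

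Put $h'=\Phi^{-1}y^+-x$. Then $\|h'\|_\infty\le C\delta$ and $s_tg_t(x+h')\ge-4C_0\delta^2$. By \eqref{eq:taylor}, $h'$ is $C(\delta^2+\eta)$-feasible. Let $\xi$ be the field given by Lemma \ref{lem:rigid}, so that $|\xi|\le C\delta$. Since $\exp(\xi)x=x+\xi+O(\delta^2)$, the symmetry $\Phi^+=\Phi\circ\exp(\xi)$ satisfies
\begin{equation}\label{eq:step}
\|y^+-\Phi^+x\|_\infty\le C_1(\delta^2+\eta),\qquad {\rm dist}(\Phi^+,\Phi)\le C_1\delta ,
\end{equation}
for a constant $C_1$ that we may enlarge.

{\bf A good run.} Fix a dyadic $\delta_0\le1/(16C_1)$, small enough for the preceding argument and for $\mathcal N$ to contain the ball of radius $2C_1\delta_0$ about the identity. By Lemma \ref{lem:cluster}, for some fixed $m$ one of the runs starts with $\delta=\delta_0$ and $\|y-x\|_\infty\le\delta_0/2$. Only a bounded number of runs precede it.

While $\delta\ge16C_1\eta$, the error in \eqref{eq:step} is at most $\delta/8$, and rounding adds at most $\delta/16$. The total movement of $\Phi$ is at most $2C_1\delta_0$. Thus \eqref{eq:inv} survives each halving of $\delta$. Unless a realization has already been found, the run reaches a state that satisfies \eqref{eq:inv} with
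\begin{equation}\label{eq:final}
8C_1\eta\le\delta<16C_1\eta .
\end{equation}

{\bf The last iteration.} In this state $\|\Phi x'-y\|_\infty\le\delta/2+C\eta\le\delta$, provided $C_1$ is large. The choice $h=\Phi x'-y$ shows that \eqref{eq:LP} has value at least $\frac12c_0D\eta^2-C_0\delta^2$. Therefore, for large $n$,
\[
s_tg_t(y^+)\ge\tfrac12c_0D\eta^2-2C_0(16C_1\eta)^2>0
\]
for all observed $t$, because $D\to\infty$. So $y^+$ is a realization.

Each run solves $O(\log n)$ linear programs. Each has $O(n)$ variables, $O(n^3)$ constraints and coefficients of $O(\log n)$ bits. This gives the running time. \qed

\subsection{Proof of Lemma \ref{lem:geom}}

{\bf (S) for a user $u$.} In the low-rank model, take an interior point $v$ and $v'=v+s(e,-\ip{u}{e})$, where $e\ne0$ and $s>0$ is small. This is a regular tie with $\nabla_1g=-se$, and $e$ is arbitrary.

In the Euclidean model, take an interior point $v\ne u$, and let $v'$ approach $v$ on the sphere about $u$. The direction of $\nabla_1g=v-v'$ can approach any direction orthogonal to $v-u$. Two nonparallel choices of $v-u$ give a spanning set.

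{\bf (S) for an item $v$.} By continuity, \eqref{eq:N} holds for all $u$ in some open ball inside $U$. For such $u$, the level set of $\theta(u,\cdot)$ through $v$ meets the interior of $V$. This level set is a hyperplane or a sphere of positive radius, in dimension at least two. It therefore contains an interior point $v'\ne v$. The resulting tie is regular, since $p(v)=p(v')$ would force $v=v'$. Its gradient in $v$ is $\pm\bar u$ or $\pm(u-v)$, and these vectors span as $u$ ranges over the ball.

{\bf (R) in the Euclidean model.} For unit vectors $e,e'$ and small $s>0$, the hypothesis at $(u,u+se,u+se')$ reads
\[
\ip{e}{f_2(u+se)-f_1(u)}=\ip{e'}{f_3(u+se')-f_1(u)} .
\]
Letting $s\to0$ gives $f_1=f_2=f_3$. Call this common field $f$. The relation is linear and translation invariant, so it passes to mollifications of $f$. Limits of trivial fields are trivial, so we may assume that $f$ is smooth.

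Now $\ip{e}{f(u+se)-f(u)}$ does not depend on $e$. The coefficient of $s$ shows that the symmetric part of the Jacobian of $f$ is $\kappa(u)I$ for a scalar function $\kappa$. The coefficient of $s^2$ is then $\frac12\ip{\nabla\kappa}{e}$, so $\kappa$ is constant. A field with antisymmetric Jacobian is affine. Hence $f$ is an infinitesimal similarity.

{\bf (R) in the low-rank model.} The hypothesis reads
\[
\ip{f_1(u)}{p(v)-p(v')}+\ip{\bar u}{f_2(v)-f_3(v')}=0\qquad\text{whenever }v-v'\perp\bar u .
\]
Letting $v'\to v$ gives $f_2=f_3$. To show that $f_2$ is affine, we may mollify it, because the relation is invariant under translations of the items. Let $J(v)$ be its Jacobian. For $e\perp\bar u$ we have $\ip{\bar u}{J(v)e}=-\ip{f_1(u)}{p(e)}$, which does not depend on $v$.

Thus every vector in an open cone is an eigenvector of $(J(v)-J(v_0))^T$, so this matrix equals $\kappa(v)I$. In dimension at least two, equality of mixed partial derivatives forces $\kappa$ to be constant. So $f_2$ is affine. After subtracting a trivial field we have $f_2=f_3=0$, and then (S) gives $f_1=0$. \qed

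\subsection{Proof of Lemma \ref{lem:rigid}}

Below, $(a,b,c)$ is an ordering of the three groups, and the arguments of functions are listed in that order. We use the following concentration result.

\begin{lemma}\label{lem:conc}
Fix a compact set $\cK$ of regular triples. Let $\psi$ be a measurable function with $|\psi|\le C$ that vanishes outside $\cK\cap\{|g|<\eta\}$. For $\alpha\in I_a$ and $\beta\in I_b$, put
\[
M_{\alpha\beta}=\frac1{q^2\eta\,n_bn_c}\sum_{\substack{\gamma\in I_c\\ (\alpha,\beta,\gamma)\ {\rm observed}}}\psi(x_\alpha,x_\beta,x_\gamma),
\qquad
K(z,z')=\frac1\eta\int\psi(z,z',z'')\rho_c(z'')\,dz'' .
\]
Then $|K|\le C$, and w.h.p.
\[
\big\|M-\big(K(x_\alpha,x_\beta)/n_b\big)_{\alpha,\beta}\big\|_\op\le n^{-c_0},\qquad
\max_\alpha\Big|\sum_\beta M_{\alpha\beta}-\int K(x_\alpha,\cdot)\rho_b\Big|\le n^{-c_0}.
\]
Moreover, w.h.p.\ every object lies in at most $CD$ near ties with positions in $\cK$.
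\end{lemma}

We apply it only to finitely many functions, chosen independently of the sample.

{\bf Averaging the constraints at one object.} A \emph{weight} for group $a$ is a smooth function $w\ge0$, compactly supported in the regular triples whose entries in places $b$ and $c$ are interior. For $\alpha\in I_a$, define
\[
(T_w^\pm h)_\alpha=\frac1{q^2\eta\,n_bn_c}\sum_{\substack{\text{near ties }t\ni\alpha\\ s_t=\pm1}}\frac{w}{\rho_b\rho_c}(x_t)\,L_t(h),
\]
where $x_t$ is the triple of positions of $t$. If $h$ is $\sigma$-feasible, the last part of Lemma \ref{lem:conc} gives
\begin{equation}\label{eq:onesided}
T_w^+h\ge-C\sigma,\qquad T_w^-h\le C\sigma .
\end{equation}

These two operators have the same main term. For a smooth $W$ with compact support in the regular triples, consider
\[
\int_{\{z'':\,g(z,z',z'')=s\}}\frac{W}{|\nabla_cg|},
\]
taken with respect to surface measure. By the implicit function theorem and a partition of unity, this is smooth in $(z,z',s)$. Call its value at $s=0$ $K_c[W](z,z')$. By the coarea formula, for either sign,
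\[
\frac1\eta\int W\,\mathbf 1\{0<\pm g<\eta\}\,dz''=K_c[W]+O(\eta).
\]

Split $L_t(h)$ into its three terms and apply Lemma \ref{lem:conc} to each coordinate. The term involving $h_\alpha$ uses the row-sum estimate, and the other two use the spectral estimate. We obtain
\begin{equation}\label{eq:decomp}
(T_w^\pm h)_\alpha=\ip{A_w(x_\alpha)}{h_\alpha}+(P_wh)(x_\alpha)+(E_w^\pm h)_\alpha ,
\end{equation}
where $A_w(z)=\int K_c[w\nabla_ag](z,z')\,dz'$ and
\[
(P_wh)(z)=\sum_{\beta\in I_b}\frac{\ip{K_c[w\nabla_bg](z,x_\beta)}{h_\beta}}{n_b\,\rho_b(x_\beta)}
+\sum_{\gamma\in I_c}\frac{\ip{K_b[w\nabla_cg](z,x_\gamma)}{h_\gamma}}{n_c\,\rho_c(x_\gamma)} .
\]
The linear maps $E_w^\pm$ have norm at most $Cn^{-c_0}$ for $\|\cdot\|_2$. They have norm at most $C$ for $\|\cdot\|_\infty$, since all other terms of \eqref{eq:decomp} do. The supremum and the Lipschitz constant of $P_wh$ are at most $C\|h\|_2$. Combining \eqref{eq:onesided} and \eqref{eq:decomp} gives the two-sided bound
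\begin{equation}\label{eq:twosided}
|\ip{A_w(x_\alpha)}{h_\alpha}+(P_wh)(x_\alpha)|\le C\sigma+|(E_w^+h)_\alpha|+|(E_w^-h)_\alpha| .
\end{equation}

If $w$ is a narrow bump at a regular tie through $z$, then $A_w(z)$ is nonzero and nearly parallel to $\nabla_ag$ at that tie. By (S), continuity and compactness, there are finitely many weights such that $B=\sum_wA_wA_w^T\succeq c_0I$ on all of $\Omega_a$. Define the field $Qh$ on each $\Omega_a$ by $Qh=-B^{-1}\sum_wA_w\,P_wh$. Its supremum and Lipschitz constant are at most $C_2\|h\|_2$, for a deterministic constant $C_2$. By \eqref{eq:twosided}, for any $\sigma\ge0$ and any $\sigma$-feasible $h$,
\begin{equation}\label{eq:key}
|h_\alpha-(Qh)(x_\alpha)|\le C\sigma+(\cE h)_\alpha\qquad\text{for every object }\alpha .
\end{equation}
Here $\cE h=C\sum_{w,\pm}|E_w^\pm h|$. This map is subadditive and, after decreasing $c_0$, satisfies
\begin{equation}\label{eq:E}
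\|\cE h\|_2\le n^{-c_0}\|h\|_2,\qquad \max_\alpha(\cE h)_\alpha\le C\max_\alpha|h_\alpha|\qquad\text{for all }h .
\end{equation}

{\bf Removing the trivial part.} Apply the law of large numbers to the Gram matrix of a basis of trivial fields. It shows that w.h.p.\ $|\xi|\le C\|\xi\|_2$ for all trivial $\xi$. Given $h$ as in the lemma, let $\xi$ be its orthogonal projection onto the trivial perturbations. Then $|\xi|\le C\|h\|_\infty\le C$. By \eqref{eq:triv} and $\sigma\ge\eta$, the difference $h-\xi$ is $C\sigma$-feasible.

It therefore suffices to prove $\|h\|_\infty\le C\sigma$ for every $\sigma\ge0$ and every $\sigma$-feasible $h$ orthogonal to the trivial perturbations.

{\bf The bound $\|h\|_2\le C\sigma$.} Let $\mathcal F$ be the set of fields that have supremum and Lipschitz constant at most $C_2$, and uniform distance at least $1/2$ from every trivial field. This set is compact by the Arzel\`a--Ascoli theorem. By (R) and compactness, there are $c_1>0$ and finitely many weights for group $1$, each a bump at a regular tie of interior points, with the following property. For every $f\in\mathcal F$, one of these weights has $L(f)\ge c_1$ throughout its support, or $L(f)\le-c_1$ throughout its support.

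By homogeneity assume $\|h\|_2=1$, and suppose that $\sigma$ is below a small constant. Put $f=Qh$. By \eqref{eq:key} and \eqref{eq:E},
\[
\|h-f\|_2\le C\sigma+n^{-c_0}\le1/2 .
\]
Orthogonality gives $\|f-\xi\|_2\ge1/2$ for every trivial $\xi$, so $f\in\mathcal F$. Suppose that $L(f)\ge c_1$ on the support of $w$. The other case is symmetric, using $T_w^+$.

W.h.p.\ a positive fraction of $I_1$ lies near the first coordinate of the centre of $w$. The row-sum estimate of Lemma \ref{lem:conc} then shows that the average of $T_w^-f$ over $I_1$ is at least a constant $c_2>0$. Each object lies in at most $CD$ of the relevant near ties, so the average of $|T_w^-(h-f)|$ is at most $C\|h-f\|_2$. With \eqref{eq:onesided} this gives
\[
c_2\le C\sigma+Cn^{-c_0}.
\]
Thus $\sigma$ is bounded below by a positive constant, as required.

{\bf Peeling the large coordinates.} Now $|Qh|\le C\sigma$, so \eqref{eq:key} gives $|h_\alpha|\le C_3\sigma+(\cE h)_\alpha$. Define levels $\lambda_0=0$ and $\lambda_{m+1}=C_3\sigma+C\lambda_m$, with $C$ from \eqref{eq:E}. Let $r^m_\alpha=(|h_\alpha|-\lambda_m)_+$.

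Write $h=h'+h''$ with $|h'_\alpha|\le\lambda_m$ and $|h''_\alpha|=r^m_\alpha$. Then $|h_\alpha|\le\lambda_{m+1}+(\cE h'')_\alpha$, and hence
\[
\|r^{m+1}\|_2\le n^{-c_0}\|r^m\|_2 .
\]
For the constant $m=\lceil1/(2c_0)\rceil$ we get $\|r^m\|_\infty\le\sqrt{2n}\,\|r^m\|_2\le\sqrt2\,\|h\|_2\le C\sigma$. Since also $\lambda_m\le C\sigma$, the lemma follows. \qed

\subsection{Proof of Lemma \ref{lem:conc}}

For matrices $X_\gamma$ with at most $n$ rows and $n$ columns, put
\[
\mathsf v=\max\Big\{\Big\|\sum_\gamma X_\gamma X_\gamma^T\Big\|_\op,\ \Big\|\sum_\gamma X_\gamma^TX_\gamma\Big\|_\op\Big\}.
\]
If the $X_\gamma$ are fixed, their sum with independent random signs has expected norm at most $\sqrt{2\mathsf v\log(2n)}$ \cite[Theorem 4.1.1]{Tropp}. By symmetrization, independent random $X_\gamma$ therefore satisfy
\begin{equation}\label{eq:sym}
\E\Big\|\sum_\gamma(X_\gamma-\E X_\gamma)\Big\|_\op\le C\sqrt{\log n}\ \E\sqrt{\mathsf v}.
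\end{equation}

Cover $\cK$ by finitely many boxes, on each of which some coordinate of $\nabla_cg$ is bounded away from zero. This shows that, for fixed $z,z'$, the points $z''$ with $(z,z',z'')\in\cK$ and $|g|<\eta$ have volume at most $C\eta$. In particular $|K|\le C$.

Let $\Delta_1$ be the largest number of near ties in $\cK$ through one object, and $\Delta_2$ the largest number through two objects. Given two objects, their count is dominated by a binomial variable of mean $Cnq\eta\le C$. Hence $\E\Delta_2\le C\log n$.

Attach to each $\gamma\in I_c$ its position and all indicators $\chi$ that involve it. Condition on all remaining variables. Write $q^2\eta\,n_bn_cM=\sum_\gamma X_\gamma$, where $X_\gamma$ is the contribution of $\gamma$. The $X_\gamma$ are conditionally independent.

Every absolute row or column sum of $X_\gamma$ is at most $C\Delta_2$. Consequently the absolute row sum of $\sum_\gamma X_\gamma X_\gamma^T$ at $\alpha$ is at most
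\[
\sum_{\gamma,\beta}|X_\gamma(\alpha,\beta)|\sum_{\alpha'}|X_\gamma(\alpha',\beta)|\le C\Delta_1\Delta_2 .
\]
The transposed sum is bounded in the same way, so $\mathsf v\le C\Delta_1\Delta_2$. This bound also holds when each $X_\gamma$ is replaced by the diagonal matrix of its row sums.

Let $\bar M$ be the conditional mean of $M$, and note that $q^2\eta\,n_bn_c\asymp D$. By \eqref{eq:sym} and Cauchy--Schwarz,
\begin{equation}\label{eq:dev}
\E\|M-\bar M\|_\op+\E\max_\alpha\Big|\sum_\beta(M-\bar M)_{\alpha\beta}\Big|\le\frac{C\log n}{D}\sqrt{\E\Delta_1}.
\end{equation}

We have $\bar M_{\alpha\beta}=\pi_{\alpha\beta}K(x_\alpha,x_\beta)/n_b$. Here $\pi_{\alpha\beta}=1$ if $c=1$. Otherwise $\alpha$ and $\beta$ are a user and an item, and $\pi_{\alpha\beta}$ is their indicator $\chi$ divided by $q$.

Given $x_\alpha$, the terms $\pi_{\alpha\beta}K(x_\alpha,x_\beta)$ are independent over $\beta$, with size and variance at most $C/q$. By Bernstein's inequality, with probability at least $1-n^{-10}$, every row sum of $\bar M$ is within $C\sqrt{(\log n)/k}$ of $\int K(x_\alpha,\cdot)\rho_b$. Given all positions, the entries of $\bar M$ are independent. The expected largest number of observations in a row or column is $O(k)$. Applying \eqref{eq:sym} to the single entries therefore gives
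\begin{equation}\label{eq:sampling}
\E\big\|\bar M-\big(K(x_\alpha,x_\beta)/n_b\big)_{\alpha,\beta}\big\|_\op\le C\sqrt{(\log n)/k}.
\end{equation}

To bound $\Delta_1$, let $\psi$ be the indicator of $\cK\cap\{|g|<\eta\}$, and use the row-sum bounds for $a=1,2,3$. They give
\[
\E\Delta_1\le CD+C\log n\sqrt{\E\Delta_1},
\]
so $\E\Delta_1\le CD$. The right side of \eqref{eq:dev} is therefore at most $CD^{-1/2}\log n$. Since $D\ge n^{\varepsilon\zeta}$, Markov's inequality proves both estimates of the lemma. The row-sum estimate for the indicator then gives $\Delta_1\le CD$ w.h.p. \qed

\subsection{Proof of Lemma \ref{lem:margin}}

Let $\vartheta_i(v)=-|u_i-v|$ in the Euclidean model, and $\vartheta_i(v)=\ip{\bar u_i}{v}/|\bar u_i|$ in the low-rank model. This function is $1$-Lipschitz and induces the ranking of user $i$. Given $u_i$, its value at a random item has a bounded density.

Put $\mu=k^{-2-\zeta}$. Form a multigraph on the items, with an edge $\{j,l\}$ labelled $i$ whenever $j$ and $l$ are consecutive in the ranking of user $i$ and $|\vartheta_i(v_j)-\vartheta_i(v_l)|\le\mu$. Fix a constant $\ell$ with $k^{\zeta\ell}\ge n^2$. We claim that w.h.p.\ this graph is a forest with no path of $\ell$ edges.

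{\bf Paths.} Consider a potential path with $\ell$ edges and $s$ distinct labels. The edges with a given label cover at least one more item than their number. So the required items are listed with probability at most $q^{\ell+s}$. Exposing the items along the path shows that all gaps are at most $\mu$ with probability at most $C\mu^\ell$. The expected number of such paths is at most
\[
C\sum_{s\le\ell}n^{\ell+1+s}q^{\ell+s}\mu^\ell\le Cn(k^2\mu)^\ell=o(1).
\]

{\bf Cycles.} It remains to exclude cycles of length $2\le m\le\ell$. Such a cycle has $s\ge2$ labels, because the consecutive pairs of one ranking form a path. The edges with a given label are thus acyclic. As before, the choices of objects and the sampling probabilities contribute at most $Ck^{m+s}$.

If every label occurs at least twice, then $s\le m-2$. Using only $m-1$ of the gaps bounds the expected count by $C(k^2\mu)^{m-1}=o(1)$.

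Otherwise, number the items $v_1,\dots,v_m$ so that the label of the edge from $v_m$ to $v_1$ occurs only once. A gap of at most $\mu$ implies $|g|\le C\mu$. Integrating over the user of that edge therefore gives a factor
\[
\min\{1,\ C\mu/|p(v_m)-p(v_1)|\}.
\]
The preceding edge confines $v_m$ to a slab or spherical shell of width $2\mu$. The part of this region where $|p(v_m)-p(v_1)|\le r$ has probability at most $C\mu r$. So integrating the factor over the region gives at most $C\mu^2\log(1/\mu)$. Each of the other $m-2$ edges gives $C\mu$. The expected count is at most $C(k^2\mu)^m\log(1/\mu)=o(1)$. This proves the claim.

{\bf Widening the gaps.} In the Euclidean model put $\tau=k^{-2+4\zeta}$. The expected number of users with two listed items within distance $\tau$ is at most
\[
Cnk^2\tau^{2d}=Cnk^{-(4d-2)+2d\varepsilon}\le Cn^{-(2d-2)\varepsilon}=o(1).
\]
Assume that there are none. Both ends of every edge are then at distance at least $\tau-\mu>\mu$ from the user that labels it.

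Root each tree. Leave the users and the roots fixed, and proceed away from the roots. Suppose that $j$ has been placed and that its child $l$ is joined to it by label $i$. Move $v_l$ along the gradient line of $\vartheta_i$, so that the gap between $j$ and $l$ has its original sign and exceeds its original size by $\mu/(4\ell)$. The displacement of $l$ exceeds that of $j$ by at most $\mu/(4\ell)$. So all displacements are at most $\mu/4\le\eta$. In the Euclidean model, no such move reaches $u_i$.

A consecutive pair that is not an edge keeps its order and a gap of at least $\mu/2$. Thus every ranking is preserved, and all gaps are at least $\mu/(4\ell)$. In the low-rank model this gives $s_tg_t(x')\ge\mu/(4\ell)$. In the Euclidean model the farther item of any comparison is still at distance at least $\tau/2$, so $s_tg_t(x')\ge\mu\tau/(16\ell)$. Both bounds suffice, since $\mu\ge\mu\tau=k^{-4+3\zeta}=D\eta^2$. \qed

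\subsection{Proof of Lemma \ref{lem:cluster}}

Let $F(u,v)$ be the probability that $u$ prefers $v$ to a random item, and put $R_{ij}=F(u_i,v_j)$. The function $F$ is continuous, and $F(u,\cdot)$ orders $V$ exactly as $\theta(u,\cdot)$ does.

Distinct items $v,v'$ are not tied for every user, so $F(\cdot,v)\ne F(\cdot,v')$. For distinct users $u,u'$, property (S) gives a tie $(u,v,v')$ with $\ip{\nabla_1g}{u'-u}\ne0$. Then $u'$ does not tie $v$ and $v'$, so $F(u,\cdot)\ne F(u',\cdot)$.

W.h.p.\ each half of each list has at least $k/4$ items, and each row and column has at most $2k$ observations. By the Dvoretzky--Kiefer--Wolfowitz inequality, w.h.p.\ $|r_{ij}-R_{ij}|\le C\sqrt{(\log n)/k}$ whenever $j\in S_i$. Put $Y^\circ_{ij}=\chi_{ij}R_{ij}/q$. The absolute row and column sums of $Y-Y^\circ$ are then at most $Cn\sqrt{(\log n)/k}$. As in \eqref{eq:sampling}, the same quantity bounds $\E\|Y^\circ-R\|_\op$. So w.h.p.\ $\|Y-R\|_\op\le\lambda$.

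Consider a half $H$ of the users; the items are treated identically. Let $R'$ consist of the rows of $R$ outside $H$. The solution $Z$ of \eqref{eq:nuc} soft-thresholds the singular values of $Y'$ at $\lambda$. Hence $\|Z-R'\|_\op\le2\lambda$, and Weyl's inequality gives $\|Z\|_F\le\|R'\|_F\le n$.

For fixed $\nu>0$, uniform continuity gives a matrix $R''$ of rank at most $C(\nu)$ whose entries lie in $[0,1]$ and are within $\nu$ of those of $R'$. Then
\[
\|Z-R'\|_F^2\le2\ip{R'}{R'-Z}\le4\nu n^2+4\lambda\|R''\|_\nuc\le4\nu n^2+C(\nu)\lambda n .
\]
Thus $\|Z-R'\|_F=o(n)$, and clipping does not increase this error.

W.h.p.\ every ball of fixed radius centred in $U$ contains a positive fraction of the users outside $H$. So, uniformly in $i\in H$, some row $z_i$ of the clipped solution satisfies $|z_i-R_i|^2=o(n)$.

Given the positions, $Z$ is independent of the indicators $\chi_{ij}$ with $i\in H$. Bernstein's inequality and a union bound give $\ip{Y_i-R_i}{z}=o(n)$ w.h.p., uniformly over $i\in H$ and rows $z$. Testing with $z_i$ and $z_{i'}$ for the lower bound, we obtain
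\[
\frac{|R_i-R_{i'}|^2}{2n}-o(1)\le\dis(i,i')\le\sup_v|F(u_i,v)-F(u_{i'},v)|+o(1).
\]
By Hoeffding's inequality, w.h.p.\ the left side equals $\frac12\int(F(u_i,\cdot)-F(u_{i'},\cdot))^2\rho_2-o(1)$, uniformly in $i,i'$.

Up to $o(1)$, both bounds are continuous functions of $(u_i,u_{i'})$ that vanish exactly on the diagonal. For fixed $m$, the upper bound keeps distinct centres a positive distance apart, so their number is bounded. For large $m$, the lower bound places every object within distance $r$ of its centre. \qed

\section{Proof of Theorem \ref{thm:pred}}\label{app:pred}

Assign each $j\in S_i$ to a training list only, to a test list only, to both, or to neither, with probabilities $\frac12-\frac q4$, $\frac12-\frac q4$, $\frac q4$ and $\frac q4$. The two lists are then independent samples with rate $q/2$.

Run the algorithm on the training lists without halting at realizations, and keep its first $\lceil\log^2n\rceil$ iterates. Predict with the iterate that makes the fewest errors on the test comparisons.

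Apply Appendix \ref{app:main} with $k/2$ and $\varepsilon/2$, and define $\eta$ and $D$ accordingly. The argument up to \eqref{eq:final} does not use Lemma \ref{lem:margin}. It shows that w.h.p.\ some retained iterate is within $C\eta$ of $\Phi x$, for some $\Phi\in\mathcal N$. This iterate errs only where $|g_t(x)|\le C\eta$. Given a user, the utility of a random item has a bounded density, so a triple has this property with probability at most $C\eta$. By Markov's inequality, w.h.p.\ this iterate makes at most $nk^2\eta\log n$ test errors.

Condition on the positions and the training lists. Consider an iterate that is wrong on at least $n^3\eta\log^2n$ preferences, and let $X$ be its number of test errors. Then $\E X\ge\frac14nk^2\eta\log^2n$. A preference shares its user and an item with at most $2n$ others, so ${\rm Var}\,X\le(1+k)\E X$. Hence
\[
\PP(X\le\tfrac12\E X)\le\frac{C}{nk\eta}\le\frac CD .
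\]
By a union bound, w.h.p.\ no such iterate is selected. The prediction error is therefore at most $C\eta\log^2n\le k^{-2+\varepsilon}$. \qed

\section{Proof of the lower bound in Theorem \ref{thm:lb}}\label{app:lb}

We first show that users $u$ and $u'=u+se$, where $|e|=1$, disagree on a random pair of items with probability at least $c_0s$. By (S) and compactness, there is a tie $(u,v,v')$ at which $|\ip{\nabla_1g}{e}|$, $|\nabla_2g|$ and the distances of $v,v'$ from the boundary are all at least $c_0$. The users disagree whenever $g(u,\cdot,\cdot)$ lies strictly between $0$ and $-s\ip{\nabla_1g}{e}$. For small $s$, the pairs near $(v,v')$ with this property have probability at least $c_0s$. The disagreement probability is nondecreasing in $s$, because $g$ is affine in the user. Since $U$ is bounded, the claim follows for all $s$.

Fix a triple $(i,j,l)$. With probability at least $1/8$ we have $j,l\notin S_i$ and $|S_i|\le2k$. Condition on such a list, and reveal all positions except $u_i$. The ranking then identifies the cell containing $u_i$ in an arrangement of at most $2k^2$ hyperplanes. There are at most $Ck^{2d}$ cells.

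Draw $u'$ independently from the user distribution conditioned on this cell. Given all revealed information, $u_i$ and $u'$ have the same law. So any prediction errs with probability at least half the probability that $u_i$ and $u'$ disagree on $(j,l)$.

Summing over cells gives $\PP(|u_i-u'|\le r)\le Ck^{2d}r^d$, and hence $\E|u_i-u'|\ge c_0k^{-2}$. Finally, $(v_j,v_l)$ is independent of $(u_i,u')$. The first paragraph now gives the theorem. \qed

\section{Proof of Theorem \ref{thm:points}}\label{app:points}

Divide the points into three nearly equal groups. Take $k=n$, $q=1$ and $\varepsilon=1$, so that $\zeta=1/4$. For \eqref{eq:oe} the symmetries are the similarities. For \eqref{eq:ot} they are the projective maps near the identity. These multiply $g$ by a smooth positive function, and their infinitesimal fields are $z\mapsto Az+b+\ip{e}{z}z$.

The proof of Lemma \ref{lem:rigid} uses only the three independent groups, \eqref{eq:triv}, (S) and (R). The proof of Theorem \ref{thm:main} therefore applies once we check (S), (R) and the conclusions of Lemmas \ref{lem:margin} and \ref{lem:cluster}.

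{\bf (S) and (R).} For \eqref{eq:oe} these are the Euclidean case of Lemma \ref{lem:geom}. For \eqref{eq:ot}, the regular ties are the collinear triples of distinct points, and each partial gradient is normal to their line. Every point of $\Omega$ lies on two nonparallel lines that meet the interior. This proves (S).

For (R), take three points with coordinates $s_1,s_2,s_3$ along a line with normal $e$. The equation $L(f)=0$ reads
\[
(s_3-s_2)\ip{e}{f_1}+(s_1-s_3)\ip{e}{f_2}+(s_2-s_1)\ip{e}{f_3}=0,
\]
with each field evaluated at its own point. Letting two points merge, and varying the line, gives $f_1=f_2=f_3$. The equation then says that the normal component of this common field is affine along every line.

After mollifying, write the field as $(G,H)$ in coordinates $(s,t)$. For every slope $m$ we have $(\partial_s+m\partial_t)^2(H-mG)=0$. Comparing powers of $m$ gives
\[
H_{ss}=0,\qquad G_{ss}=2H_{st},\qquad H_{tt}=2G_{st},\qquad G_{tt}=0 .
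\]
It follows that $G_{sst}=2H_{stt}=4G_{sst}$, so both of these derivatives vanish. The other third derivatives vanish directly. The field is thus quadratic, and the four equations force its quadratic part to be a linear form times $(s,t)$. So it is trivial.

{\bf Margin.} In both cases $g$ is affine in its first argument, with a gradient of length $|x_j-x_l|$. Since $d\ge2$,
\[
\PP(|g_t(x)|\le r)\le Cr\,\E|x_j-x_l|^{-1}\le Cr .
\]
By a union bound, w.h.p.\ $|g_t(x)|\ge n^{-13/4}=D\eta^2$ for every $t$. So we may take $x'=x$.

{\bf Clusters.} Let $\pi(z,z')$ be the probability that $g(z,\cdot,\cdot)$ and $g(z',\cdot,\cdot)$ have different signs on a random pair. This function is continuous and vanishes on the diagonal. For $z\ne z'$, property (S) gives a regular tie through $z$, with interior partners, that is not a tie for $z'$. Perturbing the partners shows that $\pi(z,z')>0$.

By the bounded differences inequality and a union bound, w.h.p.\ $\dis(i,i')=\pi(x_i,x_{i'})+o(1)$ uniformly in $i,i'$. The last paragraph of the proof of Lemma \ref{lem:cluster} now applies. \qed

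\end{document}
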